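# Finite-State Complexity, Symmetry of Information, and the Cost of Chain Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a chain rule for individual sequences requires. Let $\rho_s$ denote the $s$-state compressibility of Ziv and Lempel. For every finite pair of sequences over fixed alphabets and all $s\le S$, we prove that

$$\Big(1-\frac{\log s}{\log S}\Big)\rho_S(x^n)+\rho_S(y^n|x^n)\le\rho_s(x^n,y^n)+O\Big(\frac{\log\log S}{\log S}\Big).$$

Raising the number of states to the power $K$ thus gives a chain rule with relative error about $1/K$.

Our main result is that this cost persists in much stronger models. Take any complexity measure between $\rho_s$ and the code length of the best real weighted automaton of dimension $s$, a range that includes hidden Markov and quantum models. Its worst-case chain-rule error on long binary sequences is $\Theta(1/K)$, provided that $K$ is at most a small multiple of $\log s$. The lower bound comes from pairs whose mutual information is almost entirely one-sided.

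Finally, for measures between $\rho_s$ and the code length of nonnegative automata, submodularity fails under every polynomial increase in the number of states. For these measures, no definition of conditional complexity satisfies both the chain rule and monotonicity under conditioning at polynomial cost.

## 1 Introduction

Ziv and Lempel [1] measured the information in a deterministic sequence by the best compression that a finite-state encoder achieves on it, and showed that their incremental parsing algorithm (LZ78) does asymptotically as well. The theory was later extended to side information [2], [3], so it has counterparts of joint, marginal and conditional entropy. One would like these to obey a chain rule, as Shannon entropy does, and as Kolmogorov complexity does by the Kolmogorov–Levin theorem [4].

Merhav met this question in Slepian–Wolf coding [5] and in successive refinement [6]. In [7] he suggested that a chain rule could be a basis for an information theory of individual sequences. He proved one for the Lempel–Ziv (LZ) complexity of finite sequences, with the two sides computed at very different block lengths. Longer blocks require more memory, so one may ask whether additional memory is needed only by LZ78 or by finite-state machines in general.

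The question can be put directly in terms of states. Suppose that an $s$-state encoder compresses a pair $(x^n,y^n)$ to a certain rate. Can an encoder for $x^n$ and an encoder for $y^n$ given $x^n$ reach the same total rate with $s^K$ states each, for a fixed $K$? This allows a constant factor more bits of memory. If deterministic encoders cannot do it, perhaps hidden states, several passes or quantum memory would give the right definition of complexity.

Algorithmic information theory offers precedents for either answer. Space-bounded Kolmogorov complexity obeys a chain rule with a modest overhead once the space is large relative to the input [8]. A chain rule for polynomial-time complexity would rule out one-way functions [9]; see [10] for recent work on time-bounded measures.

We obtain three results.

1. Ziv–Lempel encoders obey a chain rule at every finite length. With $s^K$ states, its leading error is $1/K$ times the rate spent on $x^n$ (Theorem 1).
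2. For every measure between Ziv–Lempel encoders and real weighted automata, the worst-case error on long binary sequences is of order exactly $1/K$, when $K$ is at most a small multiple of $\log s$ (Theorem 2). Error $\epsilon$ therefore costs $s^{\Theta(1/\epsilon)}$ states for large $s$. The lower bound holds even if the machine for $x^n$ may have any fixed number of states (Theorem 4).
3. For models with nonnegative weights, redefining conditional complexity does not help. Submodularity, which involves only unconditional complexities, already fails for every fixed $K$ (Theorem 5).

The closest earlier bounds are the entropy estimates of [1], [7] and the results of Sharan, Kakade, Liang and Valiant [11]. The latter show that windows of length of order $(\log s)/\epsilon$ suffice, and may be needed, to predict an $s$-state hidden Markov source with excess log loss $\epsilon$. Cifuentes et al. [12] show that probabilistic and quantum automata predict no better than deterministic ones when the number of states is unrestricted. The obstruction in Theorem 4 is of a different kind, since it lies in the use of side information.

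Several of our tools are borrowed. Section 3 uses the Kraft matrix viewpoint of [13] and a buffer in the spirit of state splitting [14] and asymmetric numeral systems [15]. Section 4 adapts the Fourier method developed for the communication complexity of matrix rank by Sun and Wang [16] and Sherstov and Storozhenko [17]. Section 5 uses a Gray–Wyner type converse [18]; for common information as a bound on nonnegative rank, see [19].

Section 2 sets up notation and the models. Section 3 proves the chain rule, and Section 4 determines its cost in general. Section 5 treats other definitions of conditioning, and Section 6 compares the results with earlier chain rules.

## 2 Notation Conventions and Background

### 2.1 Notation Conventions

The sequences $x^n=(x_1,\dots,x_n)$ and $y^n$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$, of sizes $\alpha,\beta\ge2$. The pair $(x^n,y^n)$ is read as one sequence over $\mathcal X\times\mathcal Y$, and similarly for triples. Logarithms are to base 2. We define conditional quantities only. Their unconditional versions are obtained by removing the side information.

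### 2.2 Background

#### 2.2.1 Finite-State Encoders

An encoder with side information has a finite state set, an output function $f$ and a next-state function $g$. In state $z_i$ it reads $(x_i,y_i)$, emits a possibly empty binary string $f(z_i,x_i,y_i)$, and moves to $g(z_i,x_i,y_i)$. It is *information lossless* (IL) if, for every $t$, every initial state and every $x^t$, the concatenated output and the final state determine $y^t$.

Let $\rho_s(y^n|x^n)$ be the least number of output bits per symbol, over all IL encoders with at most $s$ states and all initial states. A joint encoder is also an encoder with side information, so

$$\rho_s(y^n|x^n)\le\rho_s(x^n,y^n).\tag{1}$$

Fix an initial state and $x^t$, and let $L$ be the output length. At most $s2^j$ strings $y^t$ have $L=j$, and those with $L>t\log\beta$ contribute at most 1 to the Kraft sum. Hence, as in [1], [7],

$$\sum_{y^t}2^{-L}\le s(2+t\log\beta).\tag{2}$$

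Some of our encoders are *copying machines*. In each state, such a machine copies specified bits of the input symbol and expects the other bits to have values determined by the state.

One extra absorbing state makes a copying machine IL. The first unexpected symbol is written verbatim and followed by a 1, and every later symbol is written verbatim and followed by a 0. If the final state is absorbing, the decoder removes these records from the end of the output. It recovers the earlier symbols by simulation.

In particular, a machine can count to $n$ while expecting a given sequence. Therefore

$$\rho_S(y^n|x^n)=0\quad\text{if } n\le S-2.\tag{3}$$

#### 2.2.2 Linear Machines

A *linear machine*, or real weighted automaton, of dimension $s$ consists of vectors $\xi,\zeta\in\mathbb R^s$ and a real $s\times s$ matrix $M(a,b)$ for each $(a,b)\in\mathcal X\times\mathcal Y$. It defines

$$W(y^n|x^n)=\xi^\top M(x_1,y_1)\cdots M(x_n,y_n)\zeta .$$

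For a given $n$, let $\mathcal W_s$ be the class of such functions that are nonnegative and satisfy $\sum_{y^n}W(y^n|x^n)\le1$ for every $x^n$. Let $\mathcal W_s^+$ be the subclass in which all entries of $\xi$, $\zeta$ and the matrices are nonnegative. Define

$$\kappa_s(y^n|x^n)=-\frac1n\log\sup_{W\in\mathcal W_s}W(y^n|x^n),$$

and define $\kappa_s^+$ from $\mathcal W_s^+$ in the same way.

The class $\mathcal W_s^+$ contains the hidden Markov sources and finite-state channels with $s$ states, run in either direction of time. The class $\mathcal W_s$ also contains sources and channels with a quantum memory of dimension at most $\sqrt s$, since density matrices evolve linearly.

Given an IL encoder, assign weight $2^{-l}$ to each transition that emits $l$ bits, and normalize by (2). This shows that

$$\kappa_s\le\kappa_s^+\le\rho_s+\frac{\log[s(2+n\log\beta)]}{n}.$$

We call a family $\sigma_s$ a *finite-state complexity measure* if, with and without side information,

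$$\kappa_s-o(1)\le\sigma_s\le\rho_s+o(1).\tag{4}$$

Here $o(1)$ tends to zero as $n\to\infty$, uniformly in the sequences, for fixed $s$ and fixed alphabets. The families $\rho$, $\kappa^+$ and $\kappa$ are examples.

#### 2.2.3 Two Facts from Linear Algebra

Auerbach's lemma [20, Proposition 1.c.3] states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

The next lemma is the barycentric spanner argument of [21]. It allows the machine to be chosen after the sequence is known.

**Lemma 1.** *Let $\mathcal W$ be $\mathcal W_s$ or $\mathcal W_s^+$. There are nonzero $W_1,\dots,W_I\in\mathcal W$, with $I\le(n+1)^{\alpha\beta s^2+2s}$, such that $W\le2\sum_iW_i$ for every $W\in\mathcal W$.*

*Proof.* The function $W$ is a polynomial in the $\alpha\beta s^2+2s$ parameters of the machine, of degree at most $n$ in each. Its coefficients are fixed functions of $(x^n,y^n)$. Hence the dimension $I$ of the span of $\mathcal W$ obeys the stated bound.

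Since $\mathcal W$ is bounded, we can choose a basis from $\mathcal W$ whose absolute determinant is at least half the supremum over all such bases. By Cramer's rule, every member of $\mathcal W$ has coordinates in $[-2,2]$. The basis functions are nonnegative, so the claim follows. ∎

## 3 A Chain Rule for Finite-State Encoders

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the following hold with $\delta(S)=C\log\log S/\log S$, for all $S\ge4$, all $n$, and all $(x^n,y^n)$.*

*(a) If $s\le S$, then*

$$\Big(1-\frac{\log s}{\log S}\Big)\rho_S(x^n)+\rho_S(y^n|x^n)\le\rho_s(x^n,y^n)+\delta(S).$$

*(b) If $s^3\le S$, then*

$$\rho_S(x^n,y^n)\le\rho_s(x^n)+\rho_s(y^n|x^n)+\delta(S).$$

Part (a) interpolates between (1), at $S=s$, and the full chain rule, as $S\to\infty$. For $S=s^K$ with $K>1$, it gives

$$\rho_S(x^n)+\rho_S(y^n|x^n)\le\frac{K}{K-1}\big[\rho_s(x^n,y^n)+\delta(S)\big].$$

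The factor does not depend on the alphabets, and neither error term depends on $n$. Part (b) shows that the opposite direction has only polynomial cost.

The proof of (a) cuts the data into phrases. Each phrase costs the first encoder about $\log S$ bits and saves the second about $\log(S/s)$ bits. Two lemmas prepare the construction. The first turns code lengths into probabilities for running a machine backward.

**Lemma 2.** *Let $g$ be a next-state function on $N$ states over a finite alphabet, with real transition lengths $l(z,e)$. Suppose that the total lengths satisfy $\sum_{e^t}2^{-L(z,e^t)}\le\Gamma(t+1)^2$ for all $z$ and $t\ge0$. Then, for every integer $D\ge2$, there are positive numbers $R(z,e)$, summing to at most one over the transitions into any given state, such that along every run*

$$-\sum_{i=1}^n\log R(z_i,e_i)\le L(z_1,e^n)+\frac{2n}{D}+\log(2N\Gamma D^3).$$

*Proof.* Put $\lambda=1-1/D$ and

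$$\pi(z')=\sum_{t\ge0}\lambda^t\sum_{(z,e^t):\,g(z,e^t)=z'}2^{-L(z,e^t)}.$$

Then $1\le\pi\le2N\Gamma D^3$, and

$$\pi(z')=1+\lambda\sum_{(z,e):\,g(z,e)=z'}\pi(z)2^{-l(z,e)}.$$

Take $R(z,e)=\lambda\pi(z)2^{-l(z,e)}/\pi(g(z,e))$. The factors $\pi$ telescope along a run, and $-\log\lambda\le2/D$. ∎

The second lemma stores fractions of a bit in a small buffer.

**Lemma 3.** *For every integer $D\ge2$ there are a set $\mathcal B$ of at most $2D^2$ buffer values and a function $\phi:\mathcal B\to[0,1)$ with the following property. Given positive weights $p(e)$ on a finite set, with sum at most one, there is a map taking each $(e,B)$, $B\in\mathcal B$, to a binary word $u$ and a value $B'\in\mathcal B$, such that:*

*(i) $|u|+\phi(B')-\phi(B)\le-\log p(e)+3/D$;*

*(ii) $e$, $B$ and $u$ can be recovered from $B'$ and any string ending in $u$.*

*Proof.* Let $n_i=\lfloor D2^{i/D}\rfloor$, and take

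$$\mathcal B=\{(i,j):0\le i<D,\ 1\le j\le n_i\},\qquad\phi(i,j)=i/D.$$

Put $m(e)=\lceil-D\log p(e)\rceil+2$. Given $B=(i,j)$ and $e$, write $i+m(e)=Dl+i'$ with $0\le i'<D$. We shall emit $l$ bits and move to some $(i',j')$, which gives (i).

For a fixed $i'$, each $e$ determines $i$ and $l$, and

$$\sum_e n_i2^{-l}\le D2^{i'/D}\sum_e2^{-m(e)/D}\le D2^{i'/D}2^{-2/D}\le D2^{i'/D}\Big(1-\frac1D\Big)\le n_{i'}.$$

By Kraft's construction, the pairs $(e,j)$ can be assigned distinct nodes of the required depths in a forest of $n_{i'}$ binary trees, with none an ancestor of another. Let $j'$ be the number of the tree, and let $u$ be the path read from the node to the root. Reading backward from the end of the string then gives (ii). ∎

Together, the lemmas turn the machine of Lemma 2 into an encoder. On entering a state, encode the incoming transition using the weights $R$. The encoder is IL, because it can be decoded backward from its final state. If the buffer starts with $\phi=0$, we obtain

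$$\rho_{2D^2N}(e^n)\le\frac{L(z_1,e^n)}{n}+\frac5D+\frac{\log(2N\Gamma D^3)}{n}.\tag{5}$$

*Proof of Theorem 1.* By enlarging $C$, we may assume that $S$ exceeds any constant depending on $\alpha$ and $\beta$. By (3), we may assume that $n\ge S-1$.

For (b), run the two optimal encoders in parallel and add their lengths. Applying (2) twice gives the hypothesis of Lemma 2 with $N=s^2$ and $\Gamma=4s^2\log\alpha\log\beta$. Now use (5) with $D=\lceil\log S\rceil$, noting that $2D^2s^2\le S$.

For (a), put

$$D=\lceil\log^2S\rceil,\qquad\eta=\log(4D^4),\qquad\tau=\frac{2D^3s}{S}.$$

If $\log(S/s)\le\eta$, the claim follows from (1) and $\rho_S(x^n)\le\lceil\log\alpha\rceil$. Assume otherwise, so that $\tau<1$.

Apply Lemma 2 to an optimal joint encoder, with $\Gamma=2s\log(\alpha\beta)$, to obtain weights $R(z,a,b)$. For words $w$ over $\mathcal X$, define

$$P(\emptyset|z)=1,\qquad P(wa|z')=\sum_{(z,b):\,g(z,a,b)=z'}P(w|z)R(z,a,b).$$

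To interpret $P$, run the machine backward from $z$, choosing incoming transitions with probabilities $R$ and halting with the remaining probability. Then $P(w|z)$ is the probability that the most recent $\mathcal X$-symbols spell $w$. Consequently, $\sum_{|w|=t}P(w|z)\le1$, and replacing $w$ by a suffix cannot decrease $P(w|z)$. Let

$$\mathcal P=\{(w,z):|w|<D,\ P(w|z)>\tau\},\qquad\mathcal D=\{w:(w,z)\in\mathcal P\text{ for some }z\}.$$

Both sets have at most $Ds/\tau=S/(2D^2)$ elements, and $\mathcal D$ is closed under taking suffixes.

*The conditional encoder.* Its state set is $\mathcal P\times\mathcal B$, of size at most $S$. It starts from $(\emptyset,z_1)$ with $\phi=0$. In state $(w,z)$, on input $(a,b)$, it computes $z'=g(z,a,b)$. It then encodes $(z,b)$ by Lemma 3 with the weights

$$p(z,b)=\frac{P(w|z)R(z,a,b)}{P(wa|z')}.\tag{6}$$

For fixed $(wa,z')$, these form a distribution on the pairs $(z,b)$ with $g(z,a,b)=z'$ and $P(w|z)>0$.

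If $(wa,z')\in\mathcal P$, the encoder moves to that pair. Otherwise a phrase is completed. The encoder then appends $|wa|$ in $\lceil\log D\rceil$ bits and moves to $(\emptyset,z')$.

This encoder is IL, again by backward decoding. If the current word is nonempty, it equals $wa$. If it is empty, the end of the output gives $|wa|$. The decoder then reads $wa$ from the side information, preceded by the word in the initial state. In both cases it knows which distribution (6) was used, so it recovers $b$ and the previous state.

Let $c$ be the number of completed phrases. Over a phrase $w'$ ending in state $z'$, the product of (6) telescopes to $(\prod R)/P(w'|z')$. The denominator is always at most one. It is at most $\tau$ for every completed phrase shorter than $D$, and at most $n/D$ phrases have length $D$. Also $\log(1/\tau)-\lceil\log D\rceil\ge\log(S/s)-\eta$. Lemmas 2 and 3 therefore give

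$$n\rho_S(y^n|x^n)\le n\rho_s(x^n,y^n)-c\Big[\log\frac Ss-\eta\Big]+\frac{n(\log S+5)}{D}+O(\log S).\tag{7}$$

*The marginal encoder.* Its state is a word $w\in\mathcal D$, initially empty. On input $a$, it moves silently to $wa$ if $wa\in\mathcal D$. Otherwise it emits a $\lfloor\log S\rfloor$-bit index of $(w,a)$ and returns to the empty word. There are enough indices because $\alpha|\mathcal D|\le S/2$. The decoded phrases and the final word determine the input, so the encoder is IL.

Its $j$-th phrase is completed no earlier than the $j$-th phrase of the conditional encoder. Indeed, by induction it starts no earlier. While the conditional phrase is still open, the marginal word is a suffix of a member of $\mathcal D$, and so it belongs to $\mathcal D$. Hence

$$n\rho_S(x^n)\le c\log S.$$

The bracket in (7) is positive, so we may substitute this lower bound on $c$. The result is (a), with error

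$$\frac{\eta\lceil\log\alpha\rceil}{\log S}+\frac{\log S+5}{D}+O\Big(\frac{\log S}{n}\Big)=O\Big(\frac{\log\log S}{\log S}\Big).\qquad∎$$

## 4 Bounds on the Cost of the Chain Rule

For a finite-state complexity measure $\sigma$, define the worst-case error

$$\Delta_\sigma(s,S)=\limsup_{n\to\infty}\ \max_{x^n,y^n\in\{0,1\}^n}\big[\sigma_S(x^n)+\sigma_S(y^n|x^n)-\sigma_s(x^n,y^n)\big].$$

**Theorem 2.** *For every measure $\sigma$ satisfying (4), and all integers $K\ge1$ and $s$ with $\log s\ge36000K$,*

$$\frac1{50000K}\le\Delta_\sigma(s,s^K)\le\frac7K.$$

No model in the range (4) therefore has a chain rule with vanishing error at polynomial cost. Conversely, ordinary deterministic encoders already attain the best possible order of error. We have not optimized the constants.

Both bounds use a way of cutting a linear machine into pieces of bounded norm. For a real function $h$ of a pair of strings, put $\|h\|=\max_x\sum_y|h(x,y)|$. For a segment $\omega$ of $(x^n,y^n)$, let $M(\omega)$ be the product of its matrices.

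**Lemma 4.** *Let $W\in\mathcal W_S$ be nonzero, and cut the input at fixed positions into segments $\omega_1,\dots,\omega_J$. Then*

$$W=A_1(\omega_1)\cdots A_J(\omega_J),$$

*where each $A_j$ has at most $S$ rows and columns, $A_1$ is a row, and $A_J$ is a column. Every entry of $A_j$ has norm at most one and is of the form $\xi'^\top M(\omega_j)\zeta'$.*

*Proof.* For $1\le j\le J$, let $\mathcal V_j$ be the space of functions $\xi'^\top M(\omega_{j+1})\cdots M(\omega_J)\zeta$, where $\xi'\in\mathbb R^S$. Choose an Auerbach basis of each space, taking $\{1\}$ for $\mathcal V_J=\mathbb R$. At level $j=0$, use the single function $W$.

If $h$ is a chosen function at level $j-1$, then $h(\omega_j,\cdot)\in\mathcal V_j$. Let its coordinates form the corresponding row of $A_j(\omega_j)$. This gives the product formula and the stated form of the entries.

For the norm bound, fix the $x$-part of $\omega_j$. For any choice of signs, the function $\sum_y\pm h((x,y),\cdot)$ has norm at most $\|h\|\le1$. Each of its coordinates is therefore at most one in absolute value. Choose the signs to agree with those of the entry in question. ∎

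### 4.1 Upper Bound

**Theorem 3.** *Let $\ell\ge1$ be an integer with $(\alpha\beta)^\ell\le S$. For all $s$, $n$ and $(x^n,y^n)$,*

$$\rho_S(x^n)+\rho_S(y^n|x^n)\le\kappa_s(x^n,y^n)+\frac{3\log s+4}{\ell}.$$

As in [7], the argument passes through empirical entropies. Lemma 4 is what makes it apply to signed weights. Taking binary alphabets and $\ell=\lfloor(K\log s)/2\rfloor$ gives the upper bound of Theorem 2.

*Proof.* Let $J=\lfloor n/\ell\rfloor$, and let $\hat H$ denote entropy under the empirical distribution of the $J$ complete $\ell$-blocks. If $J=0$, read $J\hat H$ as zero.

Apply Lemma 4, without side information, to a machine for the pair, cutting after every complete block. On complete blocks, all entries of the matrices $A_j$ lie in one space, the span of the $s^2$ entries of $M(\omega)$. Let $\{h_i\}$ be an Auerbach basis of this space. Every entry is then bounded in absolute value by $\sum_i|h_i|=s^2Q$, where $Q$ has total mass at most one.

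The entries for an incomplete last block are bounded by one. Summing over at most $s^J$ index sequences gives $W\le s^{3J}\prod_{j\le J}Q(\omega_j)$. Hence

$$n\kappa_s(x^n,y^n)\ge J\big[\hat H(X^\ell,Y^\ell)-3\log s\big].$$

An encoder with $(\alpha\beta)^\ell$ states can store a block and apply a Shannon code for the equal mixture of the empirical and uniform distributions. It keeps an incomplete block in its state. Thus

$$n\rho_S(x^n)\le J[\hat H(X^\ell)+2],\qquad n\rho_S(y^n|x^n)\le J[\hat H(Y^\ell|X^\ell)+2].$$

Add these inequalities and use the chain rule for entropy. ∎

### 4.2 Lower Bound

**Theorem 4.** *Let $k\ge5$, $K\ge1$ and $s$ be integers with $\log s\ge36k^3K$, and put $\gamma=1/(24k^3K+1)$. There is a pair of infinite binary sequences such that*

$$\limsup_n\rho_s(y^n)\le\gamma,\qquad\limsup_n\rho_s(x^n|y^n)\le1-\gamma,\qquad\limsup_n\rho_s(x^n,y^n)\le1,\tag{8}$$

*while, for every fixed $S'$,*

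$$\liminf_n\kappa_{S'}(x^n)\ge1-\frac\gamma k,\qquad\liminf_n\kappa_{s^K}(y^n|x^n)\ge\Big(1-\frac4k\Big)\gamma.\tag{9}$$

Taking $k=10$ gives an error of at least $\gamma/2$, which proves the lower bound of Theorem 2.

For large $k$, symmetry of information fails almost completely. The sequence $y^n$ can be described at rate $\gamma$, and an $s$-state encoder that knows it saves nearly $\gamma$ bits per symbol on $x^n$. Yet knowledge of $x^n$ saves almost nothing on $y^n$, for every linear machine of dimension $s^K$.

In the construction, $x^n$ lists systems of linear equations and $y^n$ lists their solutions. Checking a solution takes little memory. To shorten the description of a solution, however, a machine must in effect certify that there are few others, because its code has to be valid for all side information. This amounts to certifying that a matrix has high rank.

*Proof.* Put

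$$T=6kK,\quad r=12k^2K,\quad d=kr,\quad m=\Big\lfloor\frac{\log s}{3d}\Big\rfloor,\quad q=2^m,\quad S=s^K.$$

Then $m\ge1$ and

$$q^{3d}\le s\le q^{6d},\qquad S\le q^{rT},\qquad r^2=2dT.\tag{10}$$

*The sequences.* We draw them as independent frames of length $F=(2d^2+d)m$. For each frame, choose matrices $G',G''\in\mathbb F_q^{d\times d}$ and a vector $v\in\mathbb F_q^d$, independently and uniformly. Put $e=(G'+G'')v$.

The $x$-frame lists $G'$ and $G''$ row by row, followed by $e$, using $m$ bits per field element. The $y$-frame lists $v$ and is padded with zeros. Note that $\gamma=dm/F$.

*The upper bounds.* A copying machine can store its position in the frame, the vector $v$, the partial sums defining $e$, and the current field element. With the absorbing state, this takes at most $Fq^{2d+1}+1\le q^{3d}\le s$ states.

The joint encoder copies $G'$, $G''$ and $v$, which is $F$ bits per frame. The encoder for $x^n$ given $y^n$ copies only $G'$ and $G''$. The encoder for $y^n$ copies only $v$. This proves (8).

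*The marginal lower bound.* Let $G=G'+G''$. Since $\mathbb E|\ker G|<2$, the entropy of an $x$-frame is

$$F-\mathbb E\log|\ker G|\ge F-1.$$

Let $P_X$ be the law of $X^n$. By Lemma 1, the expectation of $\sup_{W\in\mathcal W_{S'}}W(X^n)/P_X(X^n)$ grows at most polynomially in $n$. Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers give, almost surely and for every $S'$,

$$\liminf_n\kappa_{S'}(X^n)\ge1-\frac1F\ge1-\frac\gamma k.$$

*A signed measure on matrices of low rank.* Let $\nu_j$ be the law of $UV$, where $U\in\mathbb F_q^{d\times j}$ and $V\in\mathbb F_q^{j\times d}$ are independent and uniform. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For every $d\times d$ matrix $C$, averaging first over $V$ gives

$$\hat\nu_j(C):=\mathbb E\,\chi(\operatorname{tr}(CUV))=\Pr\{CU=0\}=q^{-j\operatorname{rank}C}.$$

Define

$$p(t)=t^r\prod_{i=1}^r\frac{t-q^{-i}}{1-q^{-i}}=\sum_{j=r}^{2r}\lambda_jt^j,\qquad\psi=\sum_{j=r}^{2r}\lambda_j\nu_j.$$

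The signed measure $\psi$ is supported on matrices of rank at most $2r$, and

$$\sum_G|\psi(G)|\le\sum_j|\lambda_j|\le\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<9.\tag{11}$$

Its Fourier coefficients are $\hat\psi(C)=p(q^{-\operatorname{rank}C})$. This equals 1 for $C=0$ and vanishes for ranks $1,\dots,r$. For larger ranks, each fraction in the definition of $p$ has absolute value at most one, so $|\hat\psi(C)|\le q^{-r^2}$.

Let $N=q^{d^2}$. The $N\times N$ matrix with entries $\psi(G'+G'')-1/N$ is diagonalized by the characters, so its operator norm is at most $q^{-r^2}$. Now let $h(G',G'')$ be a real matrix of rank at most $R$ with entries in $[-1,1]$. Its trace norm is at most $\sqrt R$ times its Frobenius norm, hence at most $N\sqrt R$. It follows that

$$\Big|\frac1N\sum_{G',G''}\psi(G'+G'')h(G',G'')-\frac1{N^2}\sum_{G',G''}h(G',G'')\Big|\le q^{-r^2}\sqrt R.\tag{12}$$

*A segment of $T$ frames.* Apply Lemma 4 to a nonzero $W\in\mathcal W_S$, cutting after every $T$ frames. Let $A$ be a matrix entry belonging to a complete segment. We regard it as a function of $(G'_t,G''_t,v_t)$, $1\le t\le T$, and bound its expectation.

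Fix all variables except $G'_t$ and $G''_t$. The resulting matrix, with rows indexed by $G'_t$, has entries in $[-1,1]$. Divide its rows into at most $q^d$ groups according to the value of $G'_tv_t$.

Within a group, the input up to the end of $G'_t$ depends only on the row. The rest of the input, including $e_t$, depends only on the column. Since $A=\xi'^\top M(\omega)\zeta'$, each group has rank at most $S$. The whole matrix therefore has rank at most $q^dS$.

Now replace the uniform law of $(G'_t,G''_t)$ by the signed measure $\psi(G'_t+G''_t)/N$, for $t=1,\dots,T$ in turn. By (10), (11) and (12), the $t$-th replacement changes the integral of $A$ by at most

$$9^{t-1}q^{-r^2}\sqrt{q^dS}\le9^{t-1}q^{-dT}.$$

After all the replacements, every $G'_t+G''_t$ in the support has rank at most $2r$. For such fixed matrices, $(e_1,\dots,e_T)$ takes at most $q^{2rT}$ values. Each value fixes the $x$-segment, and for that segment the sum of $|A|$ over all $y$-segments is at most one. The average of $|A|$ over $v_1,\dots,v_T$ is thus at most $q^{-(d-2r)T}$.

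Using (11) once more, and adding the replacement errors, we obtain

$$|\mathbb EA|\le2\cdot9^Tq^{-(d-2r)T}\le q^{-(d-3r)T}.\tag{13}$$

*The whole sequence.* There are $J=\lfloor n/(TF)\rfloor$ complete segments. The segments are independent, so $\mathbb EW$ is the product of the matrices $\mathbb EA_j$. The entries for an incomplete last segment are bounded by one. By (10) and (13),

$$\mathbb E\,W(Y^n|X^n)\le S^Jq^{-(d-3r)TJ}\le q^{-(d-4r)TJ}.$$

By Lemma 1, the same bound holds for $\mathbb E\sup_WW(Y^n|X^n)$, up to a factor polynomial in $n$. Markov's inequality and the Borel–Cantelli lemma give, almost surely,

$$\liminf_n\kappa_S(Y^n|X^n)\ge\frac{(d-4r)m}{F}=\Big(1-\frac4k\Big)\gamma.$$

Almost every pair therefore satisfies (8) and (9). ∎

## 5 Other Definitions of Conditional Complexity

The proof of Theorem 4 uses the requirement that a conditional code be valid for all side information. One might try to avoid the lower bound by defining conditional complexity in another way. The next theorem involves no conditional complexity.

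**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every integer $K\ge1$, every $s\ge s_0(K)$ and every $S'$, there are arbitrarily long binary sequences $x^n,y^n,u^n$ such that*

$$\kappa^+_{s^K}(x^n,y^n,u^n)+\kappa_{S'}(u^n)\ge\rho_s(x^n,u^n)+\rho_s(y^n,u^n)+\frac{c}{K\log^2(2K)}.$$

To see what this excludes, let the unconditional values of $\sigma$ satisfy (4) with $\kappa^+$ in place of $\kappa$, and let its conditional values be arbitrary real numbers. Consider the rules

$$\begin{aligned}
\sigma_{s^K}(u^n)+\sigma_{s^K}(y^n|u^n)&\le\sigma_s(y^n,u^n),\\
\sigma_{s^K}(y^n|x^n,u^n)&\le\sigma_s(y^n|u^n),\\
\sigma_{s^K}(x^n,y^n,u^n)&\le\sigma_s(x^n,u^n)+\sigma_s(y^n|x^n,u^n).
\end{aligned}$$

The first and third are the two directions of the chain rule. The second says that conditioning does not increase complexity.

For no fixed $K$ can all three hold with errors that vanish uniformly as $n\to\infty$ and then $s\to\infty$. Applying them with $s$, $s^K$ and $s^{K^2}$ in turn, and adding, would contradict Theorem 5 for the exponent $K^3$.

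The proof begins with a single letter. Let $A,B\in\{1,\dots,q\}$ have probability $1/(q^2+q)$ at each unequal pair, and twice that probability at each equal pair. If $A\ne B$, set $X=Y=0$. If $A=B$, let $X$ and $Y$ be independent fair bits. Then $X$ and $Y$ are independent given $(A,B)$, so

$$H(A,B,X,Y)+H(A,B)=H(A,B,X)+H(A,B,Y).\tag{14}$$

Given $X=0$, the variables $A$ and $B$ are independent and uniform, and the same holds given $Y=0$. Given $X=Y=0$, they agree only about half as often as independent variables would. The following lemma shows that a small amount of memory cannot account for this dependence. Put $V=(A,X,Y)$.

**Lemma 5.** *If $q\ge64$, then for every finite random variable $\Omega$,*

$$I(V;B|\Omega)\ge\frac{1-10^4I(V,B;\Omega)}{20q}.$$

*Proof.* We may assume that $I(V,B;\Omega)<10^{-4}$. By Pinsker's and Jensen's inequalities, the mean total variation distance between the conditional and unconditional laws of $(V,B)$ is below $0.006$. Define

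$$\mu(\Omega)=\sum_a\min\big\{\Pr(V=(a,0,0)|\Omega),\ \Pr(B=a|\Omega)\big\}.$$

Without conditioning, this sum equals $(q-\tfrac12)/(q+1)\ge0.976$. Hence $\mathbb E\mu\ge0.964$.

Consider the event $\{A=B,\ X=Y=0\}$. Its true probability is $1/[2(q+1)]\le0.5/q$. Under $P_\Omega P_{V|\Omega}P_{B|\Omega}$, its probability is at least $\mathbb E\mu^2/q\ge0.92/q$, by the Cauchy–Schwarz inequality. Data processing and the bound $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ give

$$I(V;B|\Omega)\ge\frac{(\sqrt{0.92}-\sqrt{0.5})^2}{q}\ge\frac1{20q}.\qquad∎$$

*Proof of Theorem 5.* Let $m$ be the least positive integer for which $q=2^m\ge2\cdot10^5Km$. Then $qm=O(K\log^2(2K))$. Put $T=q\lfloor\log s/(5m)\rfloor$ and $S=s^K$. For large $s$,

$$\frac{5Tm}{q}\le\log s\le\frac{10Tm}{q},\qquad\log S\le\frac{T}{2\cdot10^4}.\tag{15}$$

*The sequences.* A frame is built from $T$ independent copies of $(A,B,X,Y)$. The $u$-frame lists $A_1,\dots,A_T,B_1,\dots,B_T$, using $m$ bits for each. The $x$-frame holds $X_i$ at the first position of $A_i$ and is zero elsewhere. The $y$-frame is formed in the same way from the $Y_i$.

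The first half of the triple frame thus represents $V^T$, and the second half represents $B^T$. Take $J$ independent frames, so that $n=2JTm$, and denote the law of the data by $P$. Below, $H_{xu}$, $H_{yu}$, $H_u$ and $H_{xyu}$ are entropies per symbol under $P$.

*Encoding the pairs.* Consider the following sequential probability assignment for $(x^n,u^n)$. In the first half of a frame, it uses the true law of $(A_i,X_i)$ and stores $(i,A_i)$ for the first $2T/q$ indices with $X_i=1$. In the second half, it predicts $B_i=A_i$ at the stored indices and uses the uniform law at the others. It predicts all padding zeros with certainty.

With an unlimited list this would be the true law. Each index with $X_i=1$ that is not stored costs $m$ extra bits. The number of indices with $X_i=1$ has mean and variance at most $T/q$. The expected excess is therefore at most $m\sqrt T$ bits per frame.

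There are at most $(\mathrm e q^2/2)^{2T/q}$ possible lists. Storing the position and the current letter multiplies the number of states by at most $4Tmq$.

Mix each prediction with the uniform law, giving the latter weight $1/T$. This costs at most $2/T$ bits per symbol. Now apply (5) to the negative log-probabilities, with $\Gamma=1$ and $D=T$. For large $s$, the resulting encoder has at most $2^{5Tm/q}\le s$ states. Hence

$$\mathbb E\rho_s(x^n,u^n)\le H_{xu}+O(T^{-1/2})+o(1),\tag{16}$$

where $o(1)$ refers to $J\to\infty$. The same bound holds for $(y^n,u^n)$.

*Encoding the triple.* Take $W_1,\dots,W_I\in\mathcal W_S^+$ from Lemma 1, and scale each up to total mass one. Let $Q$ be their uniform mixture. Since $\log I=O(\log n)$,

$$\mathbb E\kappa_S^+(x^n,y^n,u^n)\ge H_{xyu}+\frac1nD(P\|Q)-o(1).\tag{17}$$

We may assume that the divergence is finite. Because all weights are nonnegative, $Q$ is the marginal of a law on the data, the mixture index $\Theta$ and the state path. Let $Z_j$ be the state at the midpoint of frame $j$. Under $Q$, the second half of that frame is independent of everything before it, given $(\Theta,Z_j)$.

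Extend $P$ to $(\Theta,Z_1,\dots,Z_J)$ using their conditional law under $Q$ given the data. This leaves the divergence unchanged. Expand the divergence by the chain rule, starting with $\Theta$ and continuing in time order, and keep only the terms for second halves. Writing $(V_j^T,B_j^T)$ for frame $j$, we get

$$D(P\|Q)\ge\sum_{j=1}^JI(V_j^T;B_j^T|\Theta,Z_j).$$

Put $\Omega_{j,i}=(\Theta,Z_j,V_j^{i-1},B_j^{i-1})$. Expanding in both arguments and keeping the diagonal terms gives

$$I(V_j^T;B_j^T|\Theta,Z_j)\ge\sum_{i=1}^TI(V_{j,i};B_{j,i}|\Omega_{j,i}).$$

Since the letters and the frames are independent,

$$\sum_{j,i}I(V_{j,i},B_{j,i};\Omega_{j,i})=\sum_jI(V_j^T,B_j^T;\Theta,Z_j)\le H(\Theta)+J\log S.$$

Here $H(\Theta)=O(\log n)$. Lemma 5 and (15) now yield

$$D(P\|Q)\ge\frac{JT-10^4J\log S}{20q}-O(\log n)\ge\frac{n}{80qm}-O(\log n).\tag{18}$$

*Conclusion.* Lemma 1 also gives $\mathbb E\kappa_{S'}(u^n)\ge H_u-o(1)$. By (14), $H_{xyu}+H_u=H_{xu}+H_{yu}$. Combining these facts with (16)–(18), we find that

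$$\mathbb E\big[\kappa_S^+(x^n,y^n,u^n)+\kappa_{S'}(u^n)-\rho_s(x^n,u^n)-\rho_s(y^n,u^n)\big]\ge\frac1{80qm}-O(T^{-1/2})-o(1).$$

For $s\ge s_0(K)$ and all large $J$, the right side is at least $1/(100qm)$. Some triple attains at least the expected value. ∎

## 6 Comparison with Earlier Chain Rules

The chain rule of [5] concerns infinite sequences and unbounded block lengths. The chain rule of [7] applies to finite sequences. It bounds the decomposed LZ complexity on $r$-blocks by the joint LZ complexity on $k$-blocks, and its redundancy terms are small when $\log r\gg k\gg1$.

For IL encoders, the entropy estimates of [7] and a Shannon block code already imply an additive error of order $\log(\alpha\beta)\log s/\log S$. Theorem 1 replaces the leading error by a fraction of the marginal rate, and Theorem 3 extends the additive bound to linear machines. Theorems 4 and 5 supply converses. They show that the need for more memory is shared by a broad range of models and cannot be removed by modifying LZ78.

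An example in [7] shows that the chain rule can also fail for infinite sequences because limits superior are attained along different subsequences. Our examples consist of independent and identically distributed frames. Their statistics converge, and the failure comes solely from the bound on memory.

Three questions remain. We have not determined the order of $\Delta_\sigma(s,s^K)$ in the general model when $K$ is much larger than $\log s$. We do not know whether Theorem 5 holds for signed or quantum machines. Finally, the lower bounds do not cover machines that may reread their input without limit.
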